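# On the Limits of Interior Point Sensitivities for the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the load sensitivities of the logarithmic barrier approximation converge to in the unregularized obstacle problem for the Laplacian. For bounded loads and $C^2$ obstacles that are inactive at the boundary, every cluster point is a relaxed Dirichlet operator whose measure lives on the active set and satisfies a Hardy inequality with constant one. This bound is sharp: every compact null set is the active set of a problem with smooth data and zero multiplier whose sensitivities accumulate at all such operators. In particular, interior point sensitivities can diverge. With continuous loads, they can do so even if strong complementarity holds with every exponent $r<1$.

Under a localized, asymptotically exact form of strong complementarity, together with conditions on the multiplier and the active set, we prove strong convergence and identify the limit, which depends on $r$. This covers planar problems with analytic data that are nondegenerate on the active set.

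**AMS MSC 2020:** 90C51, 90C31, 49K40, 35R35

**Keywords:** interior point methods, parametric sensitivity, obstacle problem, capacitary measures

## 1 Introduction

We consider the obstacle problem

$$
\min_{u\in H_0^1(\Omega)}\ \frac12\int_\Omega|\nabla u|^2\,dx-\int_\Omega p\,u\,dx\quad\text{s.t. } g:=u-\psi\ge0, \tag{1}
$$

with the load $p$ as parameter. Interior point methods replace the complementarity condition $g\eta=0$ for the multiplier $\eta$ by $g\eta=\mu$. The relaxed solution $u_\mu$ depends smoothly on $p$, and its derivative $T_\mu$ is the interior point sensitivity. Our subject is the behavior of $T_\mu$ as $\mu\searrow0$.

For control constrained problems whose objective is coercive in $L_2$, Griesse and Weiser [10] proved that interior point sensitivities converge to the exact ones. They assume *strong complementarity*,

$$
|\{x\in\Omega: g+\eta\le t\}|\le c\,t^r\quad\text{for all } t>0, \tag{2}
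$$

for some $0<r\le1$, and obtain the rate $\mu^{r/(2q)}$ in $L_q$, $2\le q<\infty$. Their last example is an obstacle problem. It lies outside their theory, so they dualize it and add a term $\frac\alpha2\|\eta\|_{L_2}^2$. This leaves open what happens for $\alpha=0$.

A second line of work concerns derivatives of (1) itself. Mignot [11] computed the directional derivative, which is nonlinear in general. Rauls and Wachsmuth [12] showed, under mild regularity assumptions, that the strong-weak Bouligand differential consists of the operators $(-\Delta+m)^{-1}$, where the measure $m$ vanishes on the inactive set, is infinite on the strictly active set, and is arbitrary in between. Derivatives of penalty approximations were studied in [16] and, closest to our work, by Alphonse and Wachsmuth [1], who proved convergence along subsequences to some element of this differential. Their framework does not contain barriers, and their theorem does not say which elements occur or whether the limit is unique.

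We address both questions for the logarithmic barrier.

- Only measures obeying a Hardy inequality with constant one can occur (Theorem 3.2).
- For null active sets and zero multiplier, all of these can occur along a single central path with smooth data (Theorem 5.1). This cannot happen for a strictly convex quadratic program in finite dimensions, where $T_\mu$ is bounded and semialgebraic in $\mu$ and hence converges.
- Under Assumption 4.1, which sharpens (2), the limit exists (Theorem 4.2). The exponent $r$ now enters the *value* of the limit, through a "strange term" in the sense of Cioranescu and Murat [4].

Section 2 fixes the setting, and Section 3 restricts the possible cluster points. Section 4 contains the convergence results and Section 5 the divergence results. Examples follow in Section 6. The letter $c$ stands for positive constants that do not depend on the parameters being sent to a limit and may change from line to line.

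## 2 Problem Setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary. We assume $p\in L_\infty$, $\psi\in C^2(\overline\Omega)$ and $\psi<0$ on $\partial\Omega$. The space $V=H_0^1(\Omega)$ carries the inner product $(v,w)=\int\nabla v\cdot\nabla w$ and the norm $\|v\|$.

Sets of capacity zero are called *polar*, and "q.e." means outside a polar set. We use quasi-continuous representatives. A *measure* is a nonnegative Borel measure that vanishes on polar sets. Nonnegative elements of $H^{-1}$ are measures and act on $V$ by integration. For open $D\subset\Omega$, the space $H_0^1(D)$ consists of the $v\in V$ that vanish q.e. outside $D$. See [12, Section 2] for these facts.

The solution of (1) lies in $W^{2,q}(\Omega)$ for all $q<\infty$, see [9]. The active set $A=\{g=0\}$ is a compact subset of $\Omega$. With $f=-p-\Delta\psi$, we have

$$
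\Delta g=f-\eta,\qquad \eta=f\chi_A\ge0 .
$$

We put $\Omega_+=\{\eta>0\}$ and

$$
V_A=H_0^1(\Omega\setminus A)\ \subset\ V_+=\{v\in V: v=0\text{ a.e. on }\Omega_+\}.
$$

By [11], the directional derivative $u'(p;h)$ in a direction $h\in H^{-1}$ minimizes $\frac12\|v\|^2-\langle h,v\rangle$ over the cone

$$
\mathcal C=\{v\in V_+: v\ge0\text{ q.e. on }A\}.
$$

The minimizers over $V_A$ and $V_+$ are denoted by $T_Ah$ and $T_+h$.

The central path is defined by

$$
-\Delta u_\mu=p+\eta_\mu,\qquad g_\mu\eta_\mu=\mu,\qquad g_\mu=u_\mu-\psi>0 . \tag{3}
$$

**Lemma 2.1.** *Let $d<q<\infty$. For every $\mu>0$, (3) has a unique solution $u_\mu\in V\cap W^{2,q}$. It is continuously differentiable with respect to $p\in L_\infty$, with derivative*

$$
T_\mu=(-\Delta+m_\mu)^{-1},\qquad m_\mu=\mu/g_\mu^2 .
$$

*Moreover, $z_\mu:=u_\mu-u\ge0$, and $\eta_\mu\rightharpoonup\eta$ in $L_2$ as $\mu\searrow0$.*

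*Proof.* Let $\delta=\min\{\mu/(1+\|f\|_{L_\infty}),\min_{\partial\Omega}|\psi|\}$. The equation with $\eta_\mu=\mu/\max\{g_\mu,\delta\}$ has a bounded monotone nonlinearity and is therefore solvable. Where $g_\mu<\delta$, we have $-\Delta g_\mu=\mu/\delta-f>0$. The maximum principle gives $g_\mu\ge\delta$, so (3) holds and $\eta_\mu\le c$ for $\mu\le1$. Uniqueness follows from monotonicity, and differentiability from the implicit function theorem.

Next, $-\Delta z_\mu=\eta_\mu-\eta$. Where $z_\mu<0$, we have $g>0$ and $\eta=0$, so the maximum principle yields $z_\mu\ge0$. Finally,

$$
\|z_\mu\|^2=\int(\eta_\mu-\eta)(g_\mu-g)\le\mu|\Omega| .
$$

Thus $\eta_\mu\to\eta$ in $H^{-1}$ and, being bounded, weakly in $L_2$. $\square$

We will often rescale the central path. For $\epsilon>0$, put $\kappa=\mu/\epsilon^2$, $\hat g=g/\epsilon$ and $W_\mu=z_\mu/\epsilon$. Then

$$
-\Delta W_\mu=\frac{\kappa}{\hat g+W_\mu}-\frac\eta\epsilon,\qquad m_\mu=\frac{\kappa}{(\hat g+W_\mu)^2}. \tag{4}
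$$

The operators $T_\mu$ lie in the unit ball of $\mathcal L(H^{-1},V)$. Weak (strong) convergence of operators means weak (strong) convergence in $V$ for each fixed $h\in H^{-1}$. On the unit ball, weak convergence is induced by a metric, written $\operatorname{dist}$, for which the ball is compact. *Cluster points* of $T_\mu$ refer to this metric and to $\mu\searrow0$.

## 3 Cluster Points of the Parametric Sensitivities

Let $\mathcal M$ be the set of measures $m$ with $m(\Omega\setminus A)=0$ that satisfy the Hardy inequality

$$
\int v^2\,dm\le\|v\|^2\quad\text{for all }v\in V_+ . \tag{5}
$$

For any measure satisfying (5), define $w=T^mh\in V_+$ by

$$
(w,v)+\int wv\,dm=\langle h,v\rangle\quad\text{for all }v\in V_+ . \tag{6}
$$

The key observation is that the error $z_\mu$ is a supersolution of the sensitivity equation away from $\Omega_+$. Picone's classical identity turns this into (5).

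**Lemma 3.1.**

(a) *For every $\mu>0$, the measure $m_\mu\,dx$ satisfies (5).*

(b) *If $\mu_n\searrow0$, $v_n\rightharpoonup v$ in $V$ and $\int m_{\mu_n}v_n^2\le c$, then $v\in V_+$.*

*Proof.* Let $v\in V_+$ be bounded and $\delta>0$. We test $-\Delta z_\mu=\eta_\mu-\eta$ with $v^2/(z_\mu+\delta)$. Since $\eta v=0$ and $z_\mu\le g_\mu$,

$$
\int\frac{\eta_\mu v^2}{g_\mu+\delta}\le\int\frac{\eta_\mu v^2}{z_\mu+\delta}=\|v\|^2-\int\Big|\nabla v-\frac{v\nabla z_\mu}{z_\mu+\delta}\Big|^2 .
$$

Letting $\delta\searrow0$ proves (a) for bounded $v$, and truncation gives the general case.

In (b), $\|\eta_{\mu_n}v_n\|_{L_2}^2=\mu_n\int m_{\mu_n}v_n^2\to0$. As $v_n\to v$ and $\eta_{\mu_n}\rightharpoonup\eta$ in $L_2$, we get $\eta v=0$. $\square$

**Theorem 3.2.** *Every cluster point $T$ of $T_\mu$ equals $T^m$ for some $m\in\mathcal M$. In particular, in the sense of quadratic forms on $H^{-1}$,*

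$$
\tfrac12(T_A+T_+)\le T\le T_+ . \tag{7}
$$

*Proof.* Let $T_{\mu_n}\to T$ weakly, and put $\mathcal E_\mu(v)=\|v\|^2+\int m_\mu v^2$. We use the compactness theorem of Dal Maso and Mosco [7], see also [12, Lemma 3.4, Theorem 3.8]. It provides a subsequence and a possibly infinite measure $m$ such that $\mathcal E_{\mu_n}$ $\Gamma$-converges in $L_2$ to

$$
\mathcal E(v)=\|v\|^2+\int v^2\,dm,
$$

and $Th$ minimizes $\mathcal E(v)-2\langle h,v\rangle$ over $V$.

For $v\in V_+$, Lemma 3.1(a) gives $\mathcal E(v)\le\liminf\mathcal E_{\mu_n}(v)\le2\|v\|^2$, which is (5). Conversely, if $\mathcal E(v)<\infty$, then Lemma 3.1(b), applied to a recovery sequence, gives $v\in V_+$. Since $m_\mu\le\mu/g^2$, we have $\mathcal E(v)\le\|v\|^2$ for $v\in C_c^\infty(\Omega\setminus A)$. Hence $m\in\mathcal M$ and $T=T^m$.

Split $v\in V_+$ as $v_1+v_2$ with $v_1\in V_A$ and $v_2\perp V_A$. Since $v_1=0$ $m$-a.e., (5) yields

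$$
\|v\|^2\le\mathcal E(v)\le\|v_1\|^2+2\|v_2\|^2 .
$$

Inserting this into $\langle h,Th\rangle=\max_{v\in V_+}\big(2\langle h,v\rangle-\mathcal E(v)\big)$ proves (7). $\square$

**Corollary 3.3.** *We have $T_\mu h\to u'(p;h)$ in $V$ for all $h\in H^{-1}$ if and only if $V_A=V_+$.*

*Proof.* If $V_A=V_+$, then $\mathcal C=V_+$, and (7) gives $w_\mu:=T_\mu h\rightharpoonup w:=T_+h$. The convergence is strong because $\|w_\mu\|^2\le\langle h,w_\mu\rangle\to\|w\|^2$.

Conversely, convergence makes $u'(p;\cdot)$ linear. Its range $\mathcal C$ is then a subspace, so $\mathcal C=\mathcal C\cap-\mathcal C=V_A$. The positive and negative parts of any $v\in V_+$ lie in $\mathcal C$, hence $V_+=V_A$. $\square$

By (7), the operator $T_A$, obtained by freezing the active set, is never a cluster point unless $V_A=V_+$.

## 4 Convergence of Rescaled Solutions and Parametric Sensitivities

We now identify the limit in cases where $V_A\ne V_+$. Let $S=\operatorname{supp}\eta$ and $D=\Omega\setminus S$. For an exponent $0\le r<1$, consider the densities

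$$
\sigma_t=t^{-r}\chi_{\{g\le t\}\setminus\Omega_+},\qquad t>0 .
$$

**Assumption 4.1.** We assume that

- (a) $\eta\ge c_0>0$ a.e. on $\Omega_+$, and $V_+=H_0^1(D)$;
- (b) there is $\gamma>0$ with $\sigma_t(B_\rho)\le c\rho^{d-2+\gamma}$ for all $t>0$ and all balls of radius $\rho\le1$, and $\sigma_t$ converges vaguely in $D$ to a measure $\sigma$ as $t\searrow0$;
- (c) for each component $D'$ of $D$, either $\sigma(D')>0$ or $A\cap D'$ is polar.

For $t<c_0$, the set in the definition of $\sigma_t$ is $\{g+\eta\le t\}$. Thus (b) is a localized and asymptotically exact version of (2). Note that $\sigma$ is carried by $A$.

We write $D^*$ for the union of the components with $\sigma(D')>0$, and $b_r=\pi r/\sin(\pi r)$, with $b_0=1$. The limit is governed by a singular equation of the type studied in [5].

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. There is a unique $W\in H_0^1(D^*)$, positive and continuous in $D^*$, with*

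$$
-\Delta W=b_r\,W^{r-1}\sigma\quad\text{in }D^* . \tag{8}
$$

*As $\mu\searrow0$, we have $\mu^{-1/(2-r)}(u_\mu-u)\to W$ locally uniformly in $D^*$, and*

$$
T_\mu\to T^m\ \text{ strongly},\qquad m=(1-r)\,b_r\,W^{r-2}\sigma\in\mathcal M . \tag{9}
$$

*Proof.* We use (4) with $\epsilon=\mu^{1/(2-r)}$, so that $\kappa=\epsilon^{-r}$. For $s>0$ and $j=1,2$, set

$$
k_j(s):=\frac{\kappa\,\chi_{\Omega\setminus\Omega_+}}{(\hat g+s)^j}=j\int_0^\infty\frac{t^r}{(t+s)^{j+1}}\,\sigma_{\epsilon t}\,dt .
$$

For fixed $s$, these densities satisfy the growth bound in (b) uniformly in $\mu$, so Lemma A.1 applies to them. Dominated convergence and Euler's beta integral give

$$
k_1(s)\to b_rs^{r-1}\sigma,\qquad k_2(s)\to(1-r)b_rs^{r-2}\sigma\qquad\text{vaguely in }D . \tag{10}
$$

**Step 1:** We bound $W_\mu$ from above. Let $\delta_\mu=2\kappa\epsilon/c_0$, which tends to zero since $r<1$. By (4) and (a),

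$$
-\Delta W_\mu\le k_1(W_\mu)-\frac{c_0}{2\epsilon}\chi_{\Omega_+}\quad\text{on }\{W_\mu>\delta_\mu\}. \tag{11}
$$

For small $\mu$, the maximum principle on $\{W_\mu>1\}$ and Lemma A.1 give

$$
W_\mu\le1+(-\Delta)^{-1}k_1(1)\le M
$$

with $M$ independent of $\mu$. We test (11) with $Y_\mu=(W_\mu-\delta_\mu)^+$. Since $s\,k_1(s)$ is nondecreasing in $s$,

$$
\|Y_\mu\|^2+\frac{c_0}{2\epsilon}\int_{\Omega_+}Y_\mu\le M\int k_1(M)\le c .
$$

Hence $Y_\mu$ is bounded in $V$, and its weak limits belong to $V_+=H_0^1(D)$.

**Step 2:** We pass to the limit in $D^*$. In a component $D'$ of $D^*$, choose $\zeta\in C_c(D')$ with $0\le\zeta\le1$ and $\int\zeta\,d\sigma>0$. We have $W_\mu\ge0$ and $-\Delta W_\mu\ge\zeta k_1(M)$ in $D'$. The Green function of $D'$ has a positive lower bound on compact subsets of $D'\times D'$. Thus (10) implies $W_\mu\ge c_K>0$ on each compact $K\subset D^*$ for small $\mu$.

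It follows that $0\le-\Delta W_\mu\le k_1(c_K)$ on $K$. In the interior of $K$, the function $W_\mu$ is therefore the sum of a potential covered by Lemma A.1 and a uniformly bounded harmonic function. Along a subsequence, $W_\mu$ converges locally uniformly in $D^*$ to a positive continuous function $W$. By Step 1, $W\in H_0^1(D^*)$.

The $k_j$ are monotone in $s$, and on small balls $W_\mu$ eventually lies between two nearly equal positive constants. Hence (10) and a partition of unity give

$$
k_1(W_\mu)\to b_rW^{r-1}\sigma,\qquad m_\mu=k_2(W_\mu)\to m\qquad\text{vaguely in }D^* . \tag{12}
$$

This proves (8). If $\widetilde W$ is another solution, then

$$
\|W-\widetilde W\|^2=b_r\int(W^{r-1}-\widetilde W^{r-1})(W-\widetilde W)\,d\sigma\le0 .
$$

So $W$ is unique, and the whole family converges.

**Step 3:** We turn to the sensitivities. Put $D^\circ=D^*\cup(\Omega\setminus A)$. On compact $K\subset D^*$ we have $m_\mu\le k_2(c_K)$, and on compact subsets of $\Omega\setminus A$ we have $m_\mu\to0$ uniformly. Lemma A.1 and (12) yield

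$$
v\,m_\mu\to v\,m\quad\text{in }H^{-1}\quad\text{for all }v\in C_c^\infty(D^\circ). \tag{13}
$$

By (c), the set $D\setminus D^\circ$ is polar, so $C_c^\infty(D^\circ)$ is dense in $V_+$. Lemma 3.1(a), (13) and Fatou's lemma show that $m\in\mathcal M$. The uniform bound (5) then extends the convergence $\int m_\mu v^2\to\int v^2\,dm$ to all $v\in V_+$.

By Lemma 3.1(b), each weak limit of $w_\mu=T_\mu h$ lies in $V_+$. By (13) and density, it solves (6). Hence $w_\mu\rightharpoonup w=T^mh$. Finally, with $\mathcal E_\mu$ as in the proof of Theorem 3.2,

$$
\|w_\mu-w\|^2\le\mathcal E_\mu(w_\mu-w)=\langle h,w_\mu\rangle-2\langle h,w\rangle+\mathcal E_\mu(w)\to0 . \qquad\square
$$

**Remark 4.3.** Extend $W$ by zero and take $h=-\Delta W$. Then $W\in\mathcal C$, and by (8), $\langle h,v\rangle\ge0$ on $\mathcal C$. Also $\int Wv\,dm=(1-r)(W,v)$ on $V_+$. Therefore

$$
u'(p;h)=W,\qquad u'(p;-h)=0,\qquad \lim_{\mu\searrow0}T_\mu h=\frac{W}{2-r}.
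$$

In this direction, the barrier averages the two one-sided derivatives with a weight determined by $r$. If $\eta=0$ and $|A|>0$, Assumption 4.1 holds with $r=0$ and $\sigma=\chi_A$, and the lower bound in (7) is attained at $h$.

We next verify Assumption 4.1 for nondegenerate problems. Let $\Sigma$ be the singular set, that is, the set of points of $A$ at which $A$ has Lebesgue density zero.

**Theorem 4.4.** *Let $f$ be Lipschitz continuous near $A$ and positive on $A$.*

(i) *If $\Sigma\cap S$ is polar, then Assumption 4.1(a) and (b) hold with $r=\frac12$ and $\sigma=2\sqrt{2/f}\;\mathcal H^{d-1}|_{A\cap D}$.*

(ii) *If, in addition, $f$ is real analytic near $A$, then (c) holds as well. Hence $\mu^{-2/3}(u_\mu-u)\to W$ locally uniformly in $D^*$ and $T_\mu\to T^m$ strongly, where*

$$
-\Delta W=\pi\sqrt{\frac{2}{fW}}\;\mathcal H^{d-1}|_{A\cap D}\ \text{ in }D^*,\qquad m=\frac{\pi}{\sqrt{2fW^3}}\;\mathcal H^{d-1}|_{A\cap D}. \tag{14}
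$$

(iii) *If $d=2$ and $f$ is real analytic near $A$, then $\Sigma\cap S$ is always polar.*

*Proof.* **Step 1:** We verify (a). Clearly $\Omega_+=A$ up to a null set, and $\eta\ge\min_Af>0$ there. Quasi every point is a Lebesgue point of a given $v\in V_+$, see [8, Section 4.8]. Hence $v=0$ q.e. on $A\setminus\Sigma$, and so q.e. on $S$. This gives $V_+\subset H_0^1(D)$, and the reverse inclusion is obvious.

**Step 2:** The growth bound with $\gamma=1$ is Caffarelli's estimate [3], whose proof we recall. It suffices to treat small $t$ and $\rho$. Near $A$ we have $g\in C^{1,1}$, see [9], and hence $|\nabla g|\le c_1\sqrt g$.

The function $v=\partial_ig$ solves $\Delta v=\partial_if$ in $\{g>0\}$. We test with $\zeta\operatorname{sign}(v)\min\{(|v|-\delta)^+,c_1\sqrt t\}$, where $\zeta$ is a standard cutoff between $B_\rho$ and $B_{2\rho}$. Letting $\delta\searrow0$ and summing over $i$ gives

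$$
\int_{B_\rho\cap\{0<g\le t\}}|D^2g|^2\le c\sqrt t\,\rho^{d-1}.
$$

The bound follows, since $|D^2g|^2\ge f^2/d\ge c$ on this set.

**Step 3:** We compute $\sigma$. Near a point of $A\cap D$, we have $g\in C^2$ and $\Delta g=f>0$. After a rotation, $\partial_{dd}g\ge c$ in a small box around the point, and $\partial_dg$ vanishes there exactly on a $C^1$ graph $x_d=\varphi(x')$. This graph contains the part of $A$ in the box.

For fixed $x'$, the quantity $t^{-1/2}|\{x_d:g(x',x_d)\le t\}|$ is uniformly bounded. It tends to $2\sqrt{2/\partial_{dd}g}$ if $(x',\varphi(x'))\in A$, and to zero otherwise. Since $\nabla g=0$ on $A$, the tangential derivatives of $\nabla g$ vanish $\mathcal H^{d-1}$-a.e. on $A$. At such points $D^2g=f\,n\otimes n$, where $n$ is the unit normal of the graph. Using $\partial_{dd}g=fn_d^2$, $dx'=|n_d|\,d\mathcal H^{d-1}$ and dominated convergence, we obtain (i).

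**Step 4:** If $f$ is analytic, then so is $g$ near $A\cap D$. Thus $A\cap D$ is a countable union of analytic manifolds of dimension at most $d-1$. If $\sigma(D')=0$, those in $D'$ have dimension at most $d-2$ and are polar [8, Section 4.7]. This proves (c), and (14) follows from $b_{1/2}=\pi/2$.

For (iii) we use Sakai's theorem [13, 14] for planar problems with positive analytic $f$. Each free boundary point is of one of the following kinds: a regular point, where $A$ has density $\frac12$; a point near which $A$ is contained in an analytic arc; or a cusp or double point, near which all other free boundary points are regular. Only the last kind can belong to $\Sigma\cap S$, which is therefore countable. $\square$

## 5 Divergence of the Parametric Sensitivities

In this section $\psi\equiv-1$, as in the example of [10]. We write $A_\rho$ for the closed $\rho$-neighborhood of $A$.

**Theorem 5.1.** *Let $A\subset\Omega$ be compact with $|A|=0$.*

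(i) *There is a load $p\in C^\infty(\overline\Omega)$ with active set $A$ and multiplier $\eta=0$ for which the set of cluster points of $T_\mu$ is exactly $\{T^m:m\in\mathcal M\}$.*

(ii) *If $|A_\rho|\le c\rho^2|\log\rho|^2$ for small $\rho$, there is a load $p\in C(\overline\Omega)$ with the same properties and*

$$
|\{g+\eta\le t\}|\le c\,t\,|\log t|^{16}\quad\text{for small }t .
$$

*In both cases, if $A$ is not polar, then $T_\mu h$ has no limit in $L_2$ for $h\equiv1$.*

We will construct the gap $g$ rather than the load. Let $\mathcal G$ be the set of nonnegative $g\in C^2(\overline\Omega)$ with $g=1$ on $\partial\Omega$. For $g\in\mathcal G$ and $p=-\Delta g$, the solution of (1) is $u=g-1$, with $\eta=0$ and $V_+=V$. We denote the sensitivities by $T_\mu[g]$. By Lemma 2.1, they depend continuously on $g\in C^2(\overline\Omega)$ for fixed $\mu$.

Let $X=V\cap L_\infty$ with norm $\|v\|+\|v\|_{L_\infty}$. Its dual norm $\|\cdot\|_*$ is dominated both by the $H^{-1}$ norm and by the total variation. This duality, and the truncated test functions below, are familiar from equations with measure data [2].

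**Lemma 5.2.** *Let $m_n$ and $m$ be finite measures satisfying (5) on $V$. If $\|m_n-m\|_*\to0$, then $T^{m_n}\to T^m$ weakly.*

*Proof.* By density it suffices to take $h\in L_\infty$. The maximum principle bounds $w_n=T^{m_n}h$ in $X$. Let $w_n\rightharpoonup w$ in $V$ along a subsequence. For $v\in C_c^\infty(\Omega)$, the products $w_nv$ are bounded in $X$. Hence, using (5) for $m$,

$$
\int w_nv\,dm_n=\int w_nv\,dm+o(1)\to\int wv\,dm .
$$

So $w=T^mh$. $\square$

Call $m\in\mathcal M$ *strict* if $m\ne0$ and $\int v^2\,dm\le\lambda\|v\|^2$ on $V$ for some $\lambda<1$. Since $A$ is compact, such an $m$ is finite and belongs to $H^{-1}$. By the Lax–Milgram lemma, there is $W\in V$ with $-\Delta W-mW=m$. Testing with the negative part shows $W\ge0$, and $W>0$ a.e. because $W$ is superharmonic and nonzero. The measure $\sigma=(1+W)^2m$ is finite, and

$$
-\Delta W=\frac{\sigma}{1+W},\qquad m=\frac{\sigma}{(1+W)^2}. \tag{15}
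$$

This has the form (4) with $\hat g=1$. It suggests producing $m$ from plateaus of $g$ at height $\epsilon$, distributed according to $\sigma$.

**Lemma 5.3.** *Let $m$ be strict and $\sigma$ as in (15). Let $g_n\in\mathcal G$ and $\epsilon_n,\kappa_n>0$ satisfy $g_n\ge\epsilon_n$ outside a fixed compact set $K\subset\Omega$. Suppose that $g_n=\epsilon_n$ on a set $E_n$, and*

$$
\|\kappa_n\chi_{E_n}-\sigma\|_*\to0,\qquad e_n:=\kappa_n\int_{\Omega\setminus E_n}\frac{\epsilon_n}{g_n+\epsilon_n}\to0 .
$$

*Then $T_{\mu_n}[g_n]\to T^m$ weakly for $\mu_n=\kappa_n\epsilon_n^2$.*

*Proof.* Let $\hat g_n$, $W_n$ and $m_n$ be the quantities in (4). Put $\sigma_n=\kappa_n\chi_{E_n}$, and let $\tau_n$ be the truncation of $W_n-W$ to $[-1,1]$. We test the difference of (4) and (15) with $\tau_n$.

On $E_n$ we use $\tau_n/(1+W_n)\le\tau_n/(1+W)$. Outside $E_n$ we use $\tau_n\le\min\{1,W_n\}$, which implies $\tau_n/(\hat g_n+W_n)\le1/(\hat g_n+1)$. Since multiplication by $(1+W)^{-1}$ is bounded on $X$, this gives

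$$
\|\tau_n\|^2\le\Big\langle\sigma_n-\sigma,\frac{\tau_n}{1+W}\Big\rangle+e_n\le c\,\|\sigma_n-\sigma\|_*(1+\|\tau_n\|)+e_n .
$$

Thus $\tau_n\to0$ in $V$.

The function $W_n$ is superharmonic, and $W_n\ge\min\{W,1\}-|\tau_n|$. Averaging over balls of a fixed small radius gives $W_n\ge c>0$ on $K$ for large $n$. Hence $\hat g_n+W_n\ge c(\hat g_n+1)$ on $\Omega$, and

$$
\int_{\Omega\setminus E_n}m_n\le c\,e_n\to0 .
$$

On $E_n$ we have $|m_n-\sigma_n(1+W)^{-2}|\le2\sigma_n|\tau_n|$. Moreover,

$$
\int\sigma_n|\tau_n|=\int|\tau_n|\,d\sigma+o(1)\to0,
$$

because $|\tau_n|\le1$ and $\tau_n\to0$ in $L_2(m)$ by (5). Finally, $\sigma_n(1+W)^{-2}\to m$ in $\|\cdot\|_*$. So $\|m_n-m\|_*\to0$, and Lemma 5.2 applies. $\square$

*Proof of Theorem 5.1.* **Step 1:** We fix the scales. Let $\rho$ run through the small negative powers of two, and put $L=|\log\rho|$, $\kappa=\rho^{-2}L$ and $U_\rho=A_{\sqrt d\rho}$. We choose $g^0\in\mathcal G$ with zero set $A$, and positive numbers $\ell=\ell(\rho)\le\rho/8$ and $\epsilon=\epsilon(\rho)$, such that as $\rho\searrow0$

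$$
\kappa\Big(|A_\ell|+\frac\ell\rho|U_\rho|\Big)\to0,\qquad \kappa\int\frac{\epsilon}{g^0+\epsilon}\to0, \tag{16}
$$

$$
\ell^{-N}\epsilon+\sum_{i=0}^N\ell^{\,i-N}\sup_{U_\rho}|D^ig^0|\to0 . \tag{17}
$$

In case (i), we require $g^0\in C^\infty$ and (17) for all $N$. In case (ii), we require (17) for $N=2$.

*Case (i).* Since $|A|=0$, we can choose $\ell$ to satisfy the first part of (16). Take a locally finite smooth partition of unity $(\varphi_j)_{j\ge0}$ on $\overline\Omega\setminus A$, with compact supports and $\varphi_0=1$ near $\partial\Omega$. Each support meets only finitely many $U_\rho$. Put $g^0=\sum a_j\varphi_j$ with $a_0=1$. For $j\ge1$, choose $a_j>0$ so small that $a_j\|\varphi_j\|_{C^j}$ is at most $2^{-j}$, and at most $2^{-j}\ell(\rho)^j$ for each of these finitely many $\rho$.

Then $g^0$ is smooth, and for each $N$ its derivatives up to order $N$ are bounded by $\ell^{N+1}$ on $U_\rho$ for small $\rho$. By dominated convergence, a sufficiently small $\epsilon(\rho)$ meets the remaining conditions.

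*Case (ii).* Let $d_A$ be Whitney's regularized distance to $A$. It is smooth off $A$, comparable to the distance, and satisfies $|D^id_A|\le c\,d_A^{1-i}$. Take

$$
g^0=d_A^2|\log d_A|^{-9}\ \text{ near }A,\qquad \ell=\rho L^{-4},\qquad \epsilon=\rho^2L^{-14}.
$$

Then $g^0\in C^2$, and $|D^ig^0|\le c\rho^{2-i}L^{-9}$ on $U_\rho$ for $i\le2$. Also $|\{g^0\le t\}|\le ct|\log t|^{11}$ for small $t$, so that

$$
\int\frac{\epsilon}{g^0+\epsilon}=\int_0^\infty\frac{\epsilon\,|\{g^0\le t\}|}{(t+\epsilon)^2}\,dt\le c\,\epsilon L^{12}.
$$

All expressions in (16) and (17) are therefore $O(L^{-1})$.

If $A$ is polar, then $\mathcal M=\{0\}$, and $g^0$ already proves the theorem by Theorem 3.2. From now on, let $A$ be nonpolar.

**Step 2:** We approach one strict measure $m$. Suppose that $g\in\mathcal G$ has zero set $A$ and equals $g^0$ near $A$, so that $g\ge c\,g^0$. The measures $\sigma^j=\min\{(1+W)^2,j\}\,m$ converge to $\sigma$ in total variation.

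Fix $j$. Let $E^\rho$ be the union of boxes that Lemma A.2 provides for $\sigma^j$, and put $E=E^\rho\setminus A_\ell$. Choose a smooth cutoff $0\le\theta\le1$, equal to one on $E$ and supported in its $\ell/2$-neighborhood, with $|D^i\theta|\le c_i\ell^{-i}$. Its support lies in $U_\rho\setminus A$. There are at most $\rho^{-d}|U_\rho|$ boxes, and hence

$$
|\operatorname{supp}\theta\setminus E|\le|A_\ell|+c\,\ell\rho^{-1}|U_\rho| .
$$

Define $\tilde g=(1-\theta)g+\theta\epsilon$. Again $\tilde g$ has zero set $A$ and equals $g^0$ near $A$. By (17) and Leibniz' rule, $\tilde g\to g$ in $C^N$ as $\rho\searrow0$. By Lemma A.2 and (16),

$$
\|\kappa\chi_E-\sigma^j\|_*\le\|\kappa\chi_{E^\rho}-\sigma^j\|_{H^{-1}}+\kappa|A_\ell|\to0,
$$

$$
\kappa\int_{\Omega\setminus E}\frac{\epsilon}{\tilde g+\epsilon}\le\kappa|\operatorname{supp}\theta\setminus E|+\kappa\int\frac{\epsilon}{g+\epsilon}\to0 .
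$$

Now let $j\to\infty$, with $\rho=\rho(j)$ sufficiently small. Lemma 5.3 yields $T_\mu[\tilde g]\to T^m$ weakly, where $\mu=\kappa\epsilon^2\to0$ by (16).

**Step 3:** We approach all measures. The equilibrium measure $m_A\ne0$ of $A$ has a potential with values in $[0,1]$. The computation in Lemma 3.1(a), with this potential in place of $z_\mu$, shows that $m_A\in\mathcal M$. Every $m\in\mathcal M$ is the limit in total variation of the strict measures $\lambda^2m+\lambda(1-\lambda)m_A$ as $\lambda\nearrow1$. By Lemma 5.2 and separability, there is a sequence of strict measures $m_n$ such that $T^{m_n}$ accumulates at every $T^m$, $m\in\mathcal M$.

Starting from $g^0$, we use Step 2 with target $m_n$ to construct $g^n$ and $\mu_n<2^{-n}$ from $g^{n-1}$. We take the new cutoff supported in $A_{1/n}$ and away from the earlier ones. We also require

$$
\|g^n-g^{n-1}\|_{C^N}\le2^{-n},\qquad \operatorname{dist}\big(T_{\mu_i}[g^n],T^{m_i}\big)<2^{-i}\quad\text{for }1\le i\le n,
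$$

with $N=n+2$ in case (i) and $N=2$ in case (ii). The conditions for $i<n$ can be preserved because $T_{\mu_i}[\cdot]$ is continuous.

The limit $g\in\mathcal G$ has zero set $A$, is smooth in case (i), and satisfies $\operatorname{dist}(T_{\mu_i}[g],T^{m_i})\le2^{-i}$ for all $i$. Together with Theorem 3.2, this determines the cluster set.

In case (ii), the supports of the cutoffs are disjoint, and on each of them $g\ge\min\{g^0,\epsilon\}$ and $d_A\le c\rho$. Hence $g\ge c\,d_A^2|\log d_A|^{-14}$ near $A$, which gives the asserted measure bound.

Finally, $w=(-\Delta)^{-1}1$ is positive in $\Omega$. It cannot solve (6) with $h\equiv1$ and $m=m_A$, since that would force $\int w^2\,dm_A=0$. So $T_\mu1$ has at least two cluster points in $L_2$. $\square$

**Remark 5.4.** Nonpolar sets as in (ii) exist. Let $C\subset\mathbb R$ be a symmetric Cantor set whose $n$th generation consists, for large $n$, of $2^n$ intervals of length $\exp(-2^{n/2})$. It is covered by $c|\log\rho|^2$ intervals of length $\rho$. Its natural measure has finite logarithmic energy, since $\sum2^{-n}2^{n/2}<\infty$. A scaled copy of $C\times\{0\}\times[0,1]^{d-2}$ then has both properties. Thus divergence is possible even when (2) holds for every $r<1$.

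The endpoint $r=1$ does imply convergence, but only because it excludes all nontrivial contact. By the standard quadratic growth of $g$ away from $A$, it gives $|A_\rho\setminus A|\le c\rho^2$. The Brunn–Minkowski inequality forces $|A|=0$. Then $\mathcal H^{d-2}(A)<\infty$, so $A$ is polar and Corollary 3.3 applies.

Table 1 collects the results, including the second example below.

| hypothesis | behavior of $T_\mu$ |
|---|---|
| Section 2 only | cluster points lie in $\{T^m:m\in\mathcal M\}$ |
| $V_A=V_+$ | converges to the exact derivative |
| Assumption 4.1 | converges to the limit (9) |
| $d=2$, $f$ analytic, $f>0$ on $A$ | converges to the limit given by (14) |
| $d=2$, $f$ smooth, $f>0$ on $A$ | may diverge |
| $p$ continuous, (2) for all $r<1$ | may accumulate at every $T^m$, $m\in\mathcal M$ |

Table 1: Limiting behavior of the sensitivities along the central path.

## 6 Examples

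In both examples, $\Omega=\{x\in\mathbb R^2:|x|<2\}$ and $\psi\equiv-1$.

### 6.1 Contact Along a Circle

For $p=(8-16|x|^2)/9$, we have $g=(1-|x|^2)^2/9$ and $\eta=0$. The active set is the unit circle, on which $f=8/9$. Its equilibrium potential is

$$
P=\min\Big\{1,\frac{\log(2/|x|)}{\log2}\Big\},\qquad -\Delta P=\frac{\mathcal H^1|_A}{\log2}.
$$

Formula (14) gives

$$
W=\Big(\frac{3\pi\log2}{2}\Big)^{2/3}P,\qquad m=\frac{\mathcal H^1|_A}{2\log2}.
$$

For the direction $h\equiv1$, put $w=1-|x|^2/4$. Then

$$
u'(p;1)=w,\qquad -u'(p;-1)=w-\tfrac34P,\qquad \lim_{\mu\searrow0}T_\mu1=w-\tfrac14P .
$$

On the circle, the one-sided derivatives are $\frac34$ and $0$, and the interior point limit is $\frac12$.

The regularization of [10] amounts to replacing the second equation in (3) by $(g_\mu+\alpha\eta_\mu)\eta_\mu=\mu$. For $\mu=0$ the solution is unchanged, and (2) holds with $r=\frac12$. For each $\alpha>0$, Theorem 4.8 of [10] shows that the sensitivity of $\eta_\mu$ tends to zero in $L_2$, so that of $u_\mu$ tends to $w$. The limits $\alpha\searrow0$ and $\mu\searrow0$ therefore do not commute.

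### 6.2 A Smooth Nondegenerate Problem Without a Limit

We show that analyticity in Theorem 4.4(ii) cannot be replaced by smoothness. Cantor sets of singular points go back to Schaeffer [15].

Let $C_1,C_2$ be middle-thirds Cantor sets in two disjoint closed arcs of the unit circle, with $n$th generations $C_i^n$. Let $\mathcal F$ be the set of nonnegative smooth functions on the circle that vanish on $C_1\cup C_2$. It is a complete metric space in the $C^\infty$ topology. Fix $0\le\zeta\in C_c^\infty(0,2)$ with $\zeta=1$ near $1$, and put

$$
g_\phi=\tfrac19(1-|x|^2)^2+\zeta(|x|)\,\phi(x/|x|)\in\mathcal G,\qquad\phi\in\mathcal F .
$$

On the active set $\{\phi=0\}$ we have $f=8/9+\phi''\ge8/9$.

**Proposition 6.1.** *For all $\phi$ in a dense $G_\delta$ subset of $\mathcal F$, the sensitivities $T_\mu[g_\phi]1$ have no limit in $L_2$.*

*Proof.* Fix $i\in\{1,2\}$, and suppose first that $\phi$ has zero set $C_i^n\cup C_{3-i}$. By Theorem 4.4(i), Assumption 4.1 holds with $D=\Omega$ and $\sigma=3\mathcal H^1|_{C_i^n}$. The measure in (9) does not change when $\sigma$ is multiplied by a positive constant. Hence $T_\mu[g_\phi]\to T^{m_{i,n}}$, where

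$$
m_{i,n}=\tfrac12W^{-3/2}\lambda_n,\qquad -\Delta W=W^{-1/2}\lambda_n,
$$

and $\lambda_n$ is normalized arc length on $C_i^n$.

We have $\lambda_n(B_\rho)\le c\rho^{\log2/\log3}$ uniformly in $n$. So the potentials of $\lambda_n$ lie between two positive constants on the circle. The extrema of $W$ on the circle thus satisfy $\max W\le c(\min W)^{-1/2}$ and $\min W\ge c^{-1}(\max W)^{-1/2}$. This gives $c^{-1}\lambda_n\le m_{i,n}\le c\lambda_n$.

By Lemma A.1, a subsequence of $m_{i,n}$ converges in $H^{-1}$ to a measure $m_i\ne0$ on $C_i$. It inherits (5), and $T^{m_{i,n}}\to T^{m_i}$ weakly along the subsequence by Lemma 5.2.

Every element of $\mathcal F$ vanishes to infinite order on the perfect set $C_1\cup C_2$. By cutting off, it can be approximated by elements that vanish near this set. Adding a small nonnegative smooth function, we can make the zero set equal to $C_i^n\cup C_{3-i}$ for any large $n$. Therefore the open sets

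$$
\big\{\phi\in\mathcal F:\operatorname{dist}(T_\mu[g_\phi],T^{m_i})<1/k\ \text{ for some }\mu<1/k\big\},\qquad i=1,2,\ k\in\mathbb N,
$$

are dense. By Baire's theorem, both $T^{m_1}$ and $T^{m_2}$ are cluster points for all $\phi$ in a dense $G_\delta$ set.

If $T^{m_1}1=T^{m_2}1=w$, then $wm_1=wm_2$. Both sides vanish because the supports are disjoint. Then $w=(-\Delta)^{-1}1>0$, which contradicts $m_i\ne0$. $\square$

## A Two Lemmas on Potentials

Let $G$ be the Green function of $\Omega$. Put $\Phi(t)=t^{2-d}$ for $d\ge3$ and $\Phi(t)=\log(2\operatorname{diam}\Omega/t)$ for $d=2$. Then $G(x,y)\le c\,\Phi(|x-y|)$, and the two sides are comparable on compact subsets of $\Omega\times\Omega$. The first lemma is standard.

**Lemma A.1.** *Consider a family of measures $\nu$ on $\Omega$ with $\nu(B_\rho)\le c\rho^{d-2+\gamma}$ for all balls of radius $\rho\le1$, where $c,\gamma>0$ are fixed. Then the potentials $(-\Delta)^{-1}\nu$ are relatively compact in $C(\overline\Omega)$, and the family is relatively compact in $H^{-1}$.*

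*Proof.* Summation over dyadic annuli gives $\int_{B_\rho(x)}G(x,y)\,d\nu(y)\le c\rho^{\gamma/2}$. The masses are bounded, and $G$ is uniformly continuous on $\{|x-y|\ge\rho\}$. So the Arzelà–Ascoli theorem applies. The second claim follows from

$$
\|\nu-\nu'\|_{H^{-1}}^2\le(\nu+\nu')(\Omega)\,\|(-\Delta)^{-1}(\nu-\nu')\|_{L_\infty}. \qquad\square
$$

The second lemma is a cell-by-cell construction in the spirit of [6], with flat boxes in place of holes.

**Lemma A.2.** *Let $\nu$ be a measure with compact support in $\Omega$ and $\int v^2\,d\nu\le c\|v\|^2$ on $V$. Partition $\mathbb R^d$ into a grid of half-open cubes $Q$ of side $\rho$, and put $\kappa=\rho^{-2}|\log\rho|$. If $\nu(Q)>0$, let $E_Q$ be the axis-parallel box concentric with $Q$ whose first $d-1$ sides have length $\rho/2$ and whose volume is $\nu(Q)/\kappa$. For small $\rho$, the last side has length at most $\rho/2$. With $E^\rho=\bigcup E_Q$, we have $\kappa\chi_{E^\rho}\to\nu$ in $H^{-1}$ as $\rho\searrow0$.*

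*Proof.* Inserting cutoff functions shows that $\nu$ is finite and $\nu(Q)\le c\rho^{d-2}$. So the last side has length at most $c\rho/|\log\rho|$. Also $\nu\in H^{-1}$. Hence $G$ is $\nu\otimes\nu$-integrable, and the diagonal is a $\nu\otimes\nu$-null set.

Clearly $\kappa\chi_{E^\rho}\to\nu$ in distributions, so it suffices to prove convergence of the norms. For $x\in Q$ and $y\in Q'$, let $G_\rho(x,y)$ be the mean of $G$ over $E_Q\times E_{Q'}$. Then

$$
\|\kappa\chi_{E^\rho}\|_{H^{-1}}^2=\iint G_\rho\,d\nu\,d\nu,
$$

and $G_\rho\to G$ off the diagonal.

If $Q\ne Q'$, the boxes have distance at least $\max\{\rho/2,\,|x-y|-2\sqrt d\rho\}\ge c|x-y|$. If $Q=Q'$, we discard the last coordinate. This bounds $G_\rho$ by a constant times the mean of $\Phi(|\xi-\xi'|)$ over pairs of points in a $(d-1)$-cube of side $\rho/2$, and hence by $c\,\Phi(\rho)$. In both cases $G_\rho(x,y)\le c\,G(x,y)$. Dominated convergence completes the proof. $\square$
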